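# A Direct Convergence Proof for a Distributed Algorithm for Networked Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of a theorem of Zhang, Cai and Fu. For a generalized diagonally dominant linear system, symmetric or not, their message-passing algorithm keeps all its denominators positive and converges to the exact solution on any graph. We read each message as a linear equation in two unknowns and consider its residual at the solution. One induction shows that this equation remains diagonally dominant when the residual, magnified by a geometrically growing factor, is counted as an extra off-diagonal term. Positivity, convergence and an exponential error bound follow together. The proof uses no unwrapped tree, no walk-sums and no external theorem.**

## I. Introduction

Many estimation problems over networks reduce to a sparse linear system $Ax=b$, in which each node knows one equation and seeks one unknown. Zhang, Cai and Fu [1] study a distributed solver that extends Gaussian Belief Propagation (BP) to non-symmetric matrices. Their main theorem [1, Theorem 2] states that, under generalized diagonal dominance, the messages $a_{i\to j}(k)$ are positive and the estimates converge to the solution, even on a loopy graph. Our purpose is to prove this theorem directly from the update rules.

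For symmetric matrices, Weiss and Freeman [2] proved convergence under diagonal dominance by unwrapping the graph into a tree. Malioutov, Johnson and Willsky [3] reached generalized diagonal dominance by summing walks on that tree. Moallemi and Van Roy treated more general initial messages [4], and used the tree to obtain a geometric rate for convex problems with scaled diagonal dominance [5].

For non-symmetric matrices, the proofs are omitted in [1]. Cai, Zhang and Fu [6] supply them by adapting the walk-sum method, and Fanaskov [7] gives a similar adaptation. The closest work to ours is the linear algebraic proof of Zhang, Cai and Fu [8]. It first shows by induction that the messages inherit diagonal dominance [8, Lemma 1]. It then builds the unwrapped tree, sets up an error system on it, and estimates that system layer by layer through three auxiliary families of variables.

We show that the first induction of [8], with one term added to its hypothesis, already proves the whole theorem. The added term is a residual, defined by a one-line formula on the original graph. The complete argument consists of Lemma 1 and the proof of Theorem 2 below. The same two steps give finite termination on acyclic graphs and a rate bound. The latter implies the cycle-gain bound of [1] when cycles $(i,j,i)$ of length two are counted, and an example shows that they must be counted.

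## II. Problem Formulation and Preliminaries

Let $A=\{a_{ij}\}\in\mathbb R^{n\times n}$ be invertible with all $a_{ii}>0$, let $b\in\mathbb R^n$, and put $x^*=A^{-1}b$. The undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ has nodes $\mathcal V=\{1,\dots,n\}$. Distinct nodes $i,j$ are adjacent when $a_{ij}\ne0$ or $a_{ji}\ne0$. We write $\mathcal N_i$ for the set of neighbors of $i$.

**Definition 1.** *The matrix $A$ is generalized diagonally dominant if there are $d_1,\dots,d_n>0$ such that $\sum_{v\in\mathcal N_i}|a_{iv}|d_v<a_{ii}d_i$ for every $i$. Equivalently, $D^{-1}AD$ is strictly diagonally dominant by rows, where $D=\mathrm{diag}\{d_i\}$.*

There are finitely many of these strict inequalities, and they are unchanged when $d$ is multiplied by a positive constant. For such a matrix we can therefore choose $d>0$ and $\gamma\in(0,1)$ so that

$$
\sum_{v\in\mathcal N_i}|a_{iv}|d_v<\gamma\,a_{ii}d_i
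\quad\text{and}\quad |x_i^*|\le d_i
\qquad\text{for all } i\in\mathcal V. \tag{1}
$$

The hypothesis is also phrased in [1] as walk-summability: $a_{ii}=1$ and $\sum_{l\ge0}\bar R^l$ converges, where $\bar R$ is the entrywise absolute value of $I-A$. This case is covered by Definition 1, because the positive vector $d=\sum_{l\ge0}\bar R^l\mathbf 1$ satisfies $\bar Rd=d-\mathbf 1<d$.

Following a device used in [6], we regard the estimate at a node as a message to a dummy node $0$, and set $a_{i0}=d_0=x_0^*=0$. The dummy node sends nothing and belongs to no $\mathcal N_i$.

## III. Main Result

We state the algorithm and an identity for its residuals, and then turn to convergence. The theorems are numbered to match their counterparts in [1].

### A. Distributed Algorithm

**Algorithm 1** (from [1]). For each $i\in\mathcal V$ and $j\in\mathcal N_i\cup\{0\}$:

*Initialization:* Set $a_{i\to j}(0)=a_{ii}$ and $b_{i\to j}(0)=b_i$.

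*Main loop:* For $k=1,2,\dots$, compute

$$
a_{i\to j}(k)=a_{ii}-\sum_{v\in\mathcal N_i\setminus j}\frac{a_{iv}a_{vi}}{a_{v\to i}(k-1)}, \tag{2}
$$

$$
b_{i\to j}(k)=b_i-\sum_{v\in\mathcal N_i\setminus j}\frac{a_{iv}b_{v\to i}(k-1)}{a_{v\to i}(k-1)}. \tag{3}
$$

*Estimate:* $\hat x_i(k)=b_{i\to0}(k)/a_{i\to0}(k)$.

In [1], the quantities with $j=0$ are called $\tilde a_i(k)$ and $\tilde b_i(k)$. The message to a neighbor $j$ is obtained there by adding back the term $v=j$, which gives exactly (2) and (3). The numerator $a_{iv}a_{vi}$ is misprinted in [1, (9)] and appears correctly in [6, (9)].

We read the message from $i$ to $j$ as the equation $a_{i\to j}(k)x_i+a_{ij}x_j=b_{i\to j}(k)$. Its residual at the solution is

$$
e_{i\to j}(k)=b_{i\to j}(k)-a_{i\to j}(k)x_i^*-a_{ij}x_j^*. \tag{4}
$$

In particular,

$$
\hat x_i(k)-x_i^*=\frac{e_{i\to0}(k)}{a_{i\to0}(k)}. \tag{5}
$$

**Lemma 1.** *Let $i\in\mathcal V$ and $j\in\mathcal N_i\cup\{0\}$. Then*

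$$
e_{i\to j}(0)=\sum_{v\in\mathcal N_i\setminus j}a_{iv}x_v^*. \tag{6}
$$

*For every $k\ge1$ at which (2) and (3) are defined,*

$$
e_{i\to j}(k)=-\sum_{v\in\mathcal N_i\setminus j}a_{iv}\,\frac{e_{v\to i}(k-1)}{a_{v\to i}(k-1)}. \tag{7}
$$

*Proof:* Equation (6) is row $i$ of $Ax^*=b$. Substituting (2) and (3) into (4) and using the same row gives

$$
e_{i\to j}(k)=\sum_{v\in\mathcal N_i\setminus j}a_{iv}\left(x_v^*-\frac{b_{v\to i}(k-1)-a_{vi}x_i^*}{a_{v\to i}(k-1)}\right).
$$

By (4), the expression in parentheses equals $-e_{v\to i}(k-1)/a_{v\to i}(k-1)$. ∎

### B. Convergence Analysis for Acyclic Graphs

On an acyclic graph, that is, a forest, the residuals vanish after finitely many steps. This subsection is not used in the proof of Theorem 2.

**Theorem 1.** *Let $\mathcal G$ be acyclic, and let its longest path have $\delta$ edges. Suppose that Algorithm 1 never divides by zero, which holds under generalized diagonal dominance by Theorem 2 below. Then $\hat x_i(k)=x_i^*$ for all $i\in\mathcal V$ and $k\ge\delta$. The messages between neighbors do not change after iteration $\delta-1$.*

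*Proof:* Suppose $e_{i\to0}(k)\ne0$. Follow a nonzero term $k$ times in (7) and once in (6). This produces a walk $i,i_1,\dots,i_{k+1}$ that never immediately reverses an edge. In a forest such a walk is a path, so $k+1\le\delta$. The first claim now follows from (5).

Similarly, suppose the message from $i$ to $j\in\mathcal N_i$ changes between iterations $k-1$ and $k$. Tracing the change back through (2) and (3) produces a path $j,i,i_1,\dots,i_k$. Again $k+1\le\delta$. ∎

Theorem 1 of [1] also expresses the messages as walk-sums. We neither need nor reprove those formulas.

### C. Convergence Analysis for Loopy Graphs

The next result is the main theorem of [1], with an explicit error bound. It makes no assumption on the graph.

**Theorem 2.** *Suppose $A$ is generalized diagonally dominant, and choose $d$ and $\gamma$ as in (1). Then Algorithm 1 is well defined, and for all $i\in\mathcal V$, $j\in\mathcal N_i\cup\{0\}$ and $k\ge0$,*

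$$
a_{i\to j}(k)>0,\qquad |\hat x_i(k)-x_i^*|<\gamma^{k+1}d_i .
$$

*In particular, $\lim_{k\to\infty}\hat x_i(k)=x_i^*$ for every $i\in\mathcal V$.*

*Proof:* We show by induction on $k$ that, for all $i\in\mathcal V$ and $j\in\mathcal N_i\cup\{0\}$,

$$
\boxed{\;\gamma\,a_{i\to j}(k)\,d_i>|a_{ij}|\,d_j+\gamma^{-k}\,|e_{i\to j}(k)|.\;} \tag{8}
$$

This suffices. The right side is nonnegative, so $a_{i\to j}(k)>0$ and the next iteration is defined. The case $j=0$, together with (5), is the error bound.

For $k=0$, (6) and (1) show that the right side of (8) is at most $\sum_{v\in\mathcal N_i}|a_{iv}|d_v<\gamma a_{ii}d_i$.

Let $k\ge1$ and $v\in\mathcal N_i$. Take (8) for the message $v\to i$ at iteration $k-1$, and divide it by $\gamma\,a_{v\to i}(k-1)>0$. Since $\gamma<1/\gamma$, we obtain

$$
d_v-\frac{\gamma\,|a_{vi}|\,d_i}{a_{v\to i}(k-1)}\ \ge\ \gamma^{-k}\,\frac{|e_{v\to i}(k-1)|}{a_{v\to i}(k-1)}. \tag{9}
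$$

Therefore

$$
\begin{aligned}
\gamma\,a_{i\to j}(k)\,d_i-|a_{ij}|d_j
&>\sum_{v\in\mathcal N_i\setminus j}|a_{iv}|\left(d_v-\frac{\gamma\,|a_{vi}|\,d_i}{a_{v\to i}(k-1)}\right) &&\text{by (2) and (1)}\\
&\ge\gamma^{-k}\sum_{v\in\mathcal N_i\setminus j}|a_{iv}|\,\frac{|e_{v\to i}(k-1)|}{a_{v\to i}(k-1)} &&\text{by (9)}\\
&\ge\gamma^{-k}\,|e_{i\to j}(k)| &&\text{by (7).}
\end{aligned}
$$

This is (8) at iteration $k$. ∎

*Remark 1.* Without its residual term, (8) is essentially [8, Lemma 1], and our induction follows the same pattern. The recursion (6)–(7) also appears in [8], as the message recursion of an error system on the unwrapped tree that is driven only at the leaves. The idea of such a comparison on the tree goes back to [2].

The simplification comes from two steps. Formula (4) produces the recursion on $\mathcal G$ itself. Hence there is no need to construct the tree system, prove it invertible, show that the algorithm solves it exactly, or match its iterates with the original ones. Placing the residual inside (8) then removes the separate decay estimate. Convergence of the messages themselves is never needed.

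### D. Convergence Rate Analysis

As in [1], let $\rho_i=a_{ii}^{-1}\sum_{v\in\mathcal N_i}|a_{iv}|$. A simple cycle is a closed walk $p=(i_0,\dots,i_{m-1},i_0)$ with $m\ge2$ distinct nodes $i_0,\dots,i_{m-1}$. Its gain is $\rho(p)=(\rho_{i_0}\cdots\rho_{i_{m-1}})^{1/m}$. We include $m=2$, which the wording of the definition in [1] permits.

**Theorem 3.** *(a) Suppose that $u_1,\dots,u_n>0$ and $0\le\lambda<1$ satisfy $\sum_{v\in\mathcal N_i}|a_{iv}|u_v\le\lambda a_{ii}u_i$ for all $i$. Then, for all $i\in\mathcal V$ and $k\ge0$,*

$$
|\hat x_i(k)-x_i^*|\le\lambda^{k+1}u_i\max_{v\in\mathcal V}\frac{|x_v^*|}{u_v}. \tag{10}
$$

*(b) If $0<\rho_i<1$ for all $i$, then (10) holds with $u_i=\sqrt{\rho_i}$ and $\lambda=\max_{(i,j)\in\mathcal E}\sqrt{\rho_i\rho_j}$. Consequently, for a constant $C$ independent of $i$ and $k$,*

$$
|\hat x_i(k)-x_i^*|\le C\max_p\rho(p)^k, \tag{11}
$$

*where $p$ ranges over all simple cycles, including those of length two.*

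*Proof:* (a) Condition (1) holds for $d=cu$ whenever $c>\max_v|x_v^*|/u_v$ and $\lambda<\gamma<1$. Apply Theorem 2, and let $c$ and $\gamma$ decrease to these lower bounds.

(b) For $v\in\mathcal N_i$ we have $u_v\le\lambda/\sqrt{\rho_i}$. Hence

$$
\sum_{v\in\mathcal N_i}|a_{iv}|u_v\le\rho_ia_{ii}\frac{\lambda}{\sqrt{\rho_i}}=\lambda a_{ii}u_i,
$$

and (a) applies. Finally, $\lambda$ is the gain of a cycle $(i,j,i)$, which gives (11). ∎

Part (a) also follows from [8, Theorem 1], a finer bound that we do not reprove. Inequality (11) is [1, Theorem 3] under the stated convention.

## IV. Example

We show that (11) can fail if only cycles of length at least three are counted. Join the triangles $\{1,2,3\}$ and $\{4,5,6\}$ by the edge $(3,4)$. Let $a_{ii}=1$ and $\varepsilon=10^{-3}$. For $v\in\mathcal N_i$, put $a_{iv}=-1/4$ if $i\in\{3,4\}$, and $a_{iv}=-\varepsilon$ otherwise. Take $b=A\mathbf 1$, so that $x^*=\mathbf 1$.

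Here $\rho_3=\rho_4=3/4$, and the other $\rho_i$ equal $2\varepsilon$. The only simple cycles of length at least three are the two triangles. Each has gain $(3\varepsilon^2)^{1/3}<0.015$.

Theorem 2 and (2) give $0<a_{i\to j}(k)\le1$. By (6) and (7), all residuals are negative and no cancellation occurs in these sums. It follows from (5) that $|\hat x_i(k)-1|$ is at least the product of the $|a_{st}|$ over the steps $s\to t$ of any walk that starts at $i$, has $k+1$ edges, and never immediately reverses an edge. Repeating the closed walk $(3,1,2,3,4,5,6,4,3)$ a total of $m\ge1$ times gives

$$
|\hat x_3(8m-1)-1|\ge(\varepsilon/4)^{4m}=(\sqrt\varepsilon/2)^{8m}.
$$

Since $\sqrt\varepsilon/2>0.015$, no constant $C$ makes (11) true with the triangles alone.

## V. Conclusion

We have proved that the algorithm of [1] is well defined and converges to the exact solution for every generalized diagonally dominant system. The proof consists of one identity for the message residuals and one induction, both on the original graph. Under the same assumption, they also give an exponential error bound and, on acyclic graphs, finite termination.
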